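\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\ARA}{\mathrm{ARA}}

\title{Generic Irregularity and Local Universality for Utility Maximization in a Jump Diffusion Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study utility maximization with a bounded liability when one stock is driven by a Brownian motion and a Poisson process. The coefficients are bounded, and volatility and jump size are bounded away from zero. The utility is a $C^3$ function on the real line whose absolute risk aversion lies between two positive constants. Market, probability and utility are fixed, and only the liability varies. We prove two results for every such utility except the exponential one. First, for a Baire generic liability the comparison principle for the associated forward backward system fails, optimal terminal wealth is not monotone in the initial capital, and the value function does not have a locally H\"older continuous second derivative. Second, any $C^3$ utility whose risk aversion at a point lies strictly between the extreme values of the investor's risk aversion is, near that point and up to affine normalization, a $C^1$ limit of value functions. In the pure jump and Brownian models, by contrast, comparison and monotonicity hold and decreasing risk aversion is inherited.
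\end{abstract}

\section{Introduction}

Since Merton \cite{M}, the theory of optimal investment has tried to deduce the behaviour of an investor from her utility function. Convex duality gives existence and uniqueness in very general markets (\cite{Sch}, \cite{OZ}). For exponential utility a single backward equation describes the solution, with or without jumps (\cite{HIM}, \cite{Be}, \cite{Mo}). For a general utility $U$, it is replaced by the fully coupled forward backward system of Horst, Hu, Imkeller, R\'eveillac and Zhang \cite{HHIRZ}. This system was extended to continuous semimartingales in \cite{ST}, and solved by decoupling fields in \cite{FI} for a class of Markovian Brownian problems.

Santacroce, Siri and Trivellato \cite{SST} derived the system for a price driven by a Brownian motion and a Poisson process. It simplifies when the price has no Brownian part or when $U$ is exponential. Otherwise it stays coupled and the strategy is only given implicitly. One would then at least like to have a qualitative theory. Does the backward component increase with its terminal value? Does a richer investor end up richer? Does the value function inherit the smoothness of $U$, or decreasing risk aversion, or any other shape property? Smoothness of the value function and monotonicity of optimal wealth are, in particular, the working hypotheses of the methods based on stochastic flows and stochastic partial differential equations (\cite{EM}, \cite{MT}).

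The closest earlier results concern utilities on the half line. Kramkov and S\^\i rbu \cite{KS} prove, for sigma-bounded markets, that two-sided bounds on relative risk aversion make the value function twice differentiable and are inherited by it. They also give an example in which the derivative of optimal wealth is not positive. Mostovyi, S\^\i rbu and Zariphopoulou \cite{MSZ} prove analyticity for special classes of markets and utilities, and give counterexamples outside these classes. For backward equations with jumps, comparison can fail for a suitably chosen driver \cite{BBP}. In all these counterexamples the model is built for the purpose. They leave open what happens to a given investor in a given standard market.

In this paper we answer that question for the model of \cite{SST}, with volatility and jump size bounded away from zero. The coefficients may be constant. We fix any non-exponential $U\in C^3(\R)$ whose absolute risk aversion has infimum $a>0$ and supremum $b<\infty$, however close these numbers are, and we vary only the bounded liability.

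Our first main result, Theorem \ref{generic}, is that the qualitative theory fails for a dense $G_\delta$ set of liabilities in $L^\infty$. For each of them the comparison principle fails, optimal wealth is not monotone, the marginal value is not convex, and the value function is in no class $C^{2,\gamma}_{\rm loc}$. If $U$ is real analytic, all this happens on every interval of initial capitals.

Our second main result, Theorem \ref{universal}, identifies the local restrictions that remain. The risk aversion of a value function always lies in $[a,b]$. Conversely, every $C^3$ utility whose risk aversion at a point lies in $(a,b)$ is, near that point, a limit of normalized value functions. This is a statement of the same kind as the Sonnenschein--Mantel--Debreu theorem on excess demand \cite{De}. In both theorems the liabilities are path dependent, and we make no claim about any particular liability, such as zero.

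The proofs rest on one mechanism. On a very short time interval the stock replicates, up to a small error, a digital bet on the Brownian motion. The position required is so large that a jump, although very unlikely, is harmless for one side of the bet and ruinous for the other. So the bet can be bought but cannot be sold, and an arbitrarily small change of the liability can create a short sale constraint. For utilities on the half line it is well known that jumps constrain portfolios through solvency \cite{LLP}. Here there is no solvency requirement, and the constraint appears only in the limit.

Section 2 contains the model and the facts from duality that we need. Section 3 constructs the one-sided bets. The two main theorems are proved in Sections 4 and 5. Section 6 shows that the qualitative theory is restored in the pure jump model, in the Brownian model and for exponential utility. Questions of admissibility are settled in the Appendix.

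\section{Model and preliminary results}

Let $W$ be a Brownian motion and $N$ an independent Poisson process of intensity $\nu>0$ on $[0,T]$. Put $n_t=N_t-\nu t$, and let $(\F_t)$ be the completed filtration of $(W,N)$. Then $\F_0$ is trivial and $\F_{T-}=\F_T$. The interest rate is zero and the stock follows
\[
dS_t=S_{t-}\,dR_t,\qquad dR_t=\mu_t\,dt+\sigma_t\,dW_t+\eta_t\,dn_t,\qquad S_0>0,
\]
where $\mu,\sigma,\eta$ are bounded and predictable and $\eta>-1$. One of the following is always in force:
\begin{description}
\item{(JD)} $1/\sigma$ and $1/\eta$ are bounded;
\item{(PJ)} $\sigma\equiv0$, $\eta\ne0$ and $c_1\le\mu/\eta\le c_2<\nu$ for some constants $c_1,c_2$;
\item{(BM)} $\eta\equiv0$ and $1/\sigma$ is bounded.
\end{description}
Let $L=\mathcal E(-\frac\mu\sigma\cdot W)$ under (JD) or (BM), and $L=\mathcal E(-\frac{\mu}{\eta\nu}\cdot n)$ under (PJ). Then $d\Q=L_T\,d\PP$ is an equivalent martingale measure, and
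\begin{equation}\label{moments}
\E[(L_T/L_t)^p\,|\,\F_t]\le C_p,\qquad p\ge1,\ t\le T.
\end{equation}
The letter $C$ denotes constants that may change from line to line. Our standing assumption on the utility is
\begin{description}
\item{(H)} $U\in C^3(\R)$, $U'>0$, and $\ARA=-U''/U'$ satisfies $0<a:=\inf\ARA\le b:=\sup\ARA<\infty$.
\end{description}
Thus $U$ is exponential exactly when $a=b$. We normalize $U(+\infty)=0$ and set $I=(U')^{-1}$ and $V(y)=\sup_z(U(z)-yz)$. Integrating (H) gives $a|U|\le U'\le b|U|$ and
\begin{equation}\label{Ubounds}
U'(z)\frac{1-e^{-bh}}{b}\le U(z+h)-U(z)\le U'(z)\frac{1-e^{-ah}}{a},\qquad z,h\in\R.
\end{equation}
Moreover, $V$ is bounded near $0$ and comparable to $y\log y$ at infinity.

A \emph{wealth process} is a process $X=x+\pi\cdot R$ with $\pi$ predictable and $R$-integrable. As in \cite{SST}, for a liability $H\in L^\infty=L^\infty(\F_T)$ the value function is
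\begin{equation}\label{problem}
u_H(x)=\sup\Big\{\E\, U\big(x+(\pi\cdot R)_T+H\big):\ \E\int_0^T\pi_t^2\,dt<\infty\Big\}.
\end{equation}

Let $\D$ be the set of random variables $\beta>0$ with $\E[\beta\log^+\beta]<\infty$ such that $S$ is a local martingale under $d\Q^\beta=(\beta/\E\beta)\,d\PP$. We write $\beta_t=\E[\beta|\F_t]$. A wealth process is \emph{permissible} if it is a $\Q^\beta$-supermartingale for all $\beta\in\D$. It is \emph{tame} if both $\pi$ and $X$ are bounded. We shall use the following consequence of \cite{AS}: a stochastic integral with respect to a local martingale is a local martingale and a supermartingale as soon as it is bounded below by a martingale.

The function $F(y,z)=V(y)+yz-U(z)$ is nonnegative, convex in $z$, and zero only at $z=I(y)$. If $\beta\in\D$ and $X$ is permissible, with $X_0=x$ and finite expected utility, then
\begin{equation}\label{gap}
0\le\E F(\beta,X_T+H)\le\E[V(\beta)+\beta(x+H)]-\E\, U(X_T+H).
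\end{equation}
The next result is due to Owen and \v Zitkovi\'c \cite{OZ}, apart from the identification of the classes of strategies, which is done in the Appendix.

\begin{proposition}\label{duality}
For $x\in\R$ and $H\in L^\infty$ there is a permissible wealth process $X^{x,H}$ starting at $x$ with the following properties. Put $\xi^{x,H}=X_T^{x,H}+H$ and $\alpha=\alpha^{x,H}=U'(\xi^{x,H})$. Then $\alpha\in\D$, $X^{x,H}$ is a $\Q^\alpha$-martingale, and
\[
u_H(x)=\E\, U(\xi^{x,H})=\E[V(\alpha)+\alpha(x+H)].
\]
The value $u_H(x)$ is also the supremum over tame wealth processes and over permissible ones. Any optimal strategy in \eqref{problem} has wealth process $X^{x,H}$.
\end{proposition}

The system of \cite{SST} reads $dX=\pi\,dR$, $X_0=x$, together with
\begin{gather*}
dY=-\Big[\frac{U'''(\Theta)}{2U''(\Theta)}(Z+\pi\sigma)^2+\nu\Big(\frac{\gamma}{U''(\Theta)}-\Psi-\pi\eta\Big)+\pi\mu\Big]dt+Z\,dW+\Psi\,dn,\\
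Y_T=H,\qquad U'(\Theta)\mu+U''(\Theta)(Z+\pi\sigma)\sigma+\gamma\eta\nu=0,
\end{gather*}
where $\Theta=X_-+Y_-$ and $\gamma=U'(\Theta+\Psi+\pi\eta)-U'(\Theta)$. It expresses that $U'(X+Y)$ and $U'(X+Y)S$ are local martingales. The solution that describes the optimum is
\[
X=X^{x,H},\qquad Y^{x,H}_t=I(\alpha^{x,H}_t)-X_t^{x,H}.
\]
By Proposition \ref{duality}, it is the solution in Theorems 3.1 and 3.2 of \cite{SST} whenever these apply. We only use this formula for $Y$. The \emph{comparison principle} is the statement that $H\le H'$ implies $Y_0^{x,H}\le Y_0^{x,H'}$ for all $x$.

Let $\mathcal S$ be the set of negative functions $f\in C^1(\R)$ with $f'>0$ and
\begin{equation}\label{ratio}
e^{-bh}\le f'(x+h)/f'(x)\le e^{-ah},\qquad x\in\R,\ h>0.
\end{equation}
For such $f$, the derivative is a locally bi-Lipschitz bijection onto $(0,\infty)$, and $a\le-f''/f'\le b$ almost everywhere. The following lemma is the counterpart of the bounds in \cite{KS}.

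\begin{lemma}\label{bounds}
We have $u_H\in\mathcal S$ and $u_H'(x)=\E\alpha^{x,H}$. In particular $Y_0^{x,H}=I(u_H'(x))-x$.
\end{lemma}

\begin{proof}
Write $\xi,\alpha$ for the optimizers and $y=\E\alpha$. We claim that
\begin{equation}\label{ubounds}
y\,\frac{1-e^{-bh}}b\le u_H(x+h)-u_H(x)\le y\,\frac{1-e^{-ah}}a,\qquad h\in\R.
\end{equation}
The left inequality follows from $u_H(x+h)\ge\E\, U(\xi+h)$ and \eqref{Ubounds}. For the right one, $d=\xi^{x+h,H}-\xi$ has $\Q^\alpha$-expectation at most $h$. By \eqref{Ubounds}, $u_H(x+h)-u_H(x)\le\E[\alpha(1-e^{-ad})]/a$, and Jensen's inequality applies. Hence the concave function $u_H$ is differentiable with derivative $y$. Adding \eqref{ubounds} for $(x,h)$ and for $(x+h,-h)$ gives \eqref{ratio}.
\end{proof}

We use some standard facts on concave functions without further mention. Pointwise convergence to a finite limit is locally uniform. The derivatives converge locally uniformly if the limit is $C^1$. The suprema over a closed interval converge if the limit tends to $-\infty$ at its infinite ends. Note also that $u_{H+c}=u_H(\cdot+c)$ for constants $c$, and that $u_H$ increases with $H$. Hence $u_H$, $u_H'$ and $\chi_H:=(u_H')^{-1}$ depend continuously on $H\in L^\infty$, locally uniformly.

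\begin{lemma}\label{stability}
Let $x_j\to x$ and $H_j\to H$ in $L^\infty$. Let $X^j$ be permissible with $X^j_0=x_j$, put $\xi^j=X^j_T+H_j$, and suppose $\liminf\E\, U(\xi^j)\ge u_H(x)$. Then $\xi^j\to\xi^{x,H}$ in probability and $U(\xi^j)\to U(\xi^{x,H})$ in $L^1$. Consequently $H\mapsto\xi^{x,H}$ is continuous in probability, and for $K\in L^\infty$
\begin{equation}\label{envelope}
\frac{d}{dt}\,u_{H+tK}(x)=\E[K\alpha^{x,H+tK}].
\end{equation}
\end{lemma}

\begin{proof}
Since $|U(z+h)|\le e^{b|h|}|U(z)|$, we may assume $x_j=x$ and $H_j=H$. By \eqref{gap}, $\E F(\alpha^{x,H},\xi^j)\to0$ and $\E\, U(\xi^j)\to u_H(x)$. The first limit gives convergence in probability. The second then gives convergence in $L^1$, by Scheff\'e's lemma.

It suffices to prove \eqref{envelope} at $t=0$. With $\xi^t=\xi^{x,H+tK}$,
\[
\E[U(\xi^0+tK)-U(\xi^0)]\le u_{H+tK}(x)-u_H(x)\le\E[U(\xi^t)-U(\xi^t-tK)].
\]
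By the first part and $U'\le b|U|$, both bounds equal $t\,\E[KU'(\xi^0)]+o(t)$.
\end{proof}

\section{Jump-diffusion model: one-sided bets}

In Sections 3, 4 and 5 we assume (JD). Under $\Q$, the process $\widetilde W=W+\int(\mu/\sigma)\,dt$ is a Brownian motion, $N$ still has intensity $\nu$, and $dR=\sigma\,d\widetilde W+\eta\,dn$.

The next lemma produces an event $G$ with two properties. Its indicator is almost the payoff of a nonnegative wealth process. The indicator of its complement is almost a martingale density.

\begin{lemma}\label{bet}
Let $m\ge1$ and $0\le t\le T-1/m$, and let $q$ be $\F_t$-measurable with values in $(0,1)$. There are an event $G\in\F_{t+1/m}$ and bounded nonnegative $\Q$-martingales $A$ and $\zeta$ on $[t,t+1/m]$, with final values $\bar A$ and $\bar\zeta$, such that
\begin{enumerate}[(i)]
\item $A_t=q$ and $dA=\pi\,dR$ with $\pi$ bounded;
\item $\zeta_t=1-q$ and $\zeta S$ is a local $\Q$-martingale;
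\item with $C$ independent of $m,t,q$,
\[
\E^{\Q}\big[|\bar A-\one_G|+|\bar\zeta-\one_{G^c}|\,\big|\,\F_t\big]\le C/m,\qquad \E^{\Q}[\bar\zeta^2|\F_t]\le C.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $s\ge t$ put
\[
B_s=q+m\int_t^s\frac{\sigma}{\eta}\,d\widetilde W,\qquad A_s=B_s+m(n_s-n_t),\qquad \zeta_s=1-B_s+m\int_t^s\frac{\sigma^2}{\eta^2\nu}\,dn .
\]
Then $dA=(m/\eta)\,dR$, and under $\Q$ we have $d\langle\zeta,R\rangle=(-m\sigma^2/\eta+m\sigma^2/\eta)\,ds=0$. The jumps of $A$ and $\zeta$ are positive and at most $Cm$.

Let $\tau$ be the first time after $t$ at which $A$ or $\zeta$ vanishes or $N$ jumps, capped at $t+1/m$. Stop the three processes at $\tau$ and set $G=\{\zeta_\tau=0\}$. As long as no jump has occurred,
\begin{equation}\label{sum}
A_s+\zeta_s=1-m\int_t^s\Big(\nu+\frac{\sigma^2}{\eta^2}\Big)dr,\qquad 0\le A_s\le B_s\le1-\zeta_s\le1.
\end{equation}
So $A$ and $\zeta$ are bounded and nonnegative, and (i) and (ii) hold.

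The continuous martingale $B$ stays in $[0,1]$, and $d\langle B\rangle\ge m^2\,ds/C$ up to $\tau$. Therefore $\E^\Q[\tau-t|\F_t]\le C/m^2$. Given $\F_t$, a jump in $(t,\tau]$ thus has probability at most $C/m^2$, and $\{\tau=t+1/m\}$ has probability at most $C/m$. The quantity $|\bar A-\one_G|+|\bar\zeta-\one_{G^c}|$ is at most $Cm$ if there is a jump. It is at most $2$ if there is no jump and $\tau=t+1/m$. In the remaining case it is at most $Cm(\tau-t)$, by \eqref{sum}. This proves the first estimate. The second holds because $\bar\zeta\le1$ without a jump and $\bar\zeta\le Cm$ with one.
\end{proof}

For $f_1,f_2\in\mathcal S$ and $q\in(0,1)$ define
\begin{equation}\label{oplus}
(f_1\oplus_qf_2)(x)=\max_{p\ge0}\big\{q\,f_1(x+(1-q)p)+(1-q)\,f_2(x-qp)\big\}.
\end{equation}
This is the value of an investor who faces a coin toss and can buy, but not sell, a fair bet on the first outcome. The maximizer $p(x)$ exists and is unique, and $p(x)>0$ if and only if $f_1'(x)>f_2'(x)$.

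We first place the bet at the beginning of the trading period.

\begin{proposition}\label{early}
Let $H^1,H^2\in L^\infty$ and $q\in(0,1)$. There are events $G_m$ such that the liabilities $H_m=H^1\one_{G_m}+H^2\one_{G_m^c}$ have the following properties.
\begin{enumerate}[(i)]
\item $u_{H_m}\to u_{H^1}\oplus_qu_{H^2}$ pointwise.
\item If $x<x'$ and $p(x)>p(x')$, then $\PP(X_T^{x,H_m}>X_T^{x',H_m})>0$ for all large $m$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $G_m,\bar A_m,\bar\zeta_m$ be given by Lemma \ref{bet} with $t=0$. Then $\PP(G_m)\to q$, because $\Q(G_m)\to q$ and $L_{1/m}\to1$ in $L^1$. Since $G_m\in\F_{1/m}$, backward martingale convergence gives
\begin{equation}\label{weak}
\E[\vartheta\one_{G_m}]\to\E[q\vartheta]\qquad\text{for all }\vartheta\in L^1.
\end{equation}
Fix $x$, and put $p=p(x)$, $x^1=x+(1-q)p$, $x^2=x-qp$ and $g=u_{H^1}\oplus_qu_{H^2}$.

\medskip\noindent\emph{Lower bound.} Let $X^i$ be tame with $X_0^i=x^i$. Hold $p$ units of $A$ until time $1/m$. Then follow the strategy of $X^1$ on $G_m$ and that of $X^2$ on $G_m^c$. On the $i$-th event the terminal wealth is
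\[
x+p(\bar A_m-q)+X^i_T-X^i_{1/m}.
\]
It is bounded below uniformly in $m$, because $p\ge0$ and $\bar A_m\ge0$. On that event its difference from $X_T^i$ tends to zero in probability. Bounded convergence and \eqref{weak} give
\[
\liminf u_{H_m}(x)\ge q\,\E\, U(X^1_T+H^1)+(1-q)\,\E\, U(X^2_T+H^2).
\]
Hence $\liminf u_{H_m}(x)\ge g(x)$.

\medskip\noindent\emph{Pasting densities.} Let $\alpha^1,\alpha^2\in\D$ have means $y_1\le y_2$. The event
\[
\Gamma_m=\{L_{1/m}\le2,\ \bar\zeta_m\le2,\ \alpha^1_{1/m}\ge y_1/2,\ \alpha^2_{1/m}\ge y_2/2\}\in\F_{1/m}
\]
has probability tending to one. Define
\[
\beta_m=L_{1/m}\big(y_1+(y_2-y_1)\bar\zeta_m\big)\times
\begin{cases}
\alpha^1/\alpha^1_{1/m}&\text{on }\Gamma_m\cap G_m,\\
\alpha^2/\alpha^2_{1/m}&\text{on }\Gamma_m\cap G_m^c,\\
L_T/L_{1/m}&\text{on }\Gamma_m^c.
\end{cases}
\]
This is a concatenation of martingale densities, and it is positive because $y_1\le y_2$. Its mean is $qy_1+(1-q)y_2$, and
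\begin{equation}\label{betalimit}
\beta_m-\alpha^1\one_{G_m}-\alpha^2\one_{G_m^c}\to0\quad\text{in probability}.
\end{equation}
We have $\beta_m\le C(\alpha^1+\alpha^2)+CL_T(1+\bar\zeta_m)$. By H\"older's inequality and \eqref{moments},
\begin{equation}\label{threehalves}
\E[(L_T\bar\zeta_m)^{3/2}]\le\E^\Q[L_T^2]^{1/4}\,\E^\Q[\bar\zeta_m^2]^{3/4}\le C.
\end{equation}
So the family $\beta_m\log^+\beta_m$ is uniformly integrable, and in particular $\beta_m\in\D$.

\medskip\noindent\emph{Upper bound.} Take $\alpha^i=\alpha^{x^i,H^i}$, so that $y_i=u_{H^i}'(x^i)$. The first order conditions in \eqref{oplus} are $y_1\le y_2$ and $p(y_2-y_1)=0$. By \eqref{weak}, \eqref{betalimit} and Proposition \ref{duality},
\begin{align*}
\E[V(\beta_m)+\beta_m(x+H_m)]&\to g(x)+qy_1(x-x^1)+(1-q)y_2(x-x^2)\\
&=g(x)+q(1-q)p(y_2-y_1)=g(x).
\end{align*}
Together with \eqref{gap} this proves (i). It also shows that $\E F(\beta_m,\xi^{x,H_m})\to0$. The laws of $\beta_m$ are tight in $(0,\infty)$, so $\xi^{x,H_m}-I(\beta_m)\to0$ in probability. In particular,
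\begin{equation}\label{optlimit}
\big(\xi^{x,H_m}-\xi^{x-qp(x),H^2}\big)\one_{G_m^c}\to0\quad\text{in probability}.
\end{equation}

\medskip\noindent\emph{Proof of (ii).} Let $x<x'$ and $\Delta^m=X^{x',H_m}-X^{x,H_m}$. Suppose that $\Delta^m_T\ge0$ along a subsequence. Under the optimal measure for $(x,H_m)$ the process $\Delta^m$ is a supermartingale, so it is nonnegative. It is therefore a supermartingale under every $\Q^\beta$.

Apply this to the density $\beta_m$ built from $\alpha^2=\alpha^{x'-qp(x'),H^2}$ and $\alpha^1=\varepsilon\alpha^2$, where $0<\varepsilon<1$. For every constant $k$,
\[
\E\big[\one_{G_m^c}\min(\beta_m\Delta^m_T,k)\big]\le(x'-x)(q\varepsilon+1-q)\,y_2 .
\]
Put $\Delta=\xi^{x'-qp(x'),H^2}-\xi^{x-qp(x),H^2}$. Let $m\to\infty$, using \eqref{weak}, \eqref{betalimit} and \eqref{optlimit}, and then let $k\to\infty$ and $\varepsilon\to0$. We obtain $\E[\alpha^2\Delta^+]\le(x'-x)y_2$. On the other hand, under $\Q^{\alpha^2}$ the first wealth process in $\Delta$ is a martingale and the second is a supermartingale. Thus
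\[
\E[\alpha^2\Delta]\ge y_2\big(x'-x+q(p(x)-p(x'))\big).
\]
It follows that $p(x)\le p(x')$, which proves (ii).
\end{proof}

Next we place the bet at the end of the period, and let it pay in the better state. The investor would like to sell it and cannot, so the coin toss becomes an unhedgeable risk.

\begin{proposition}\label{late}
Let $H^1\ge H^2$ be in $L^\infty$, and let $q$ be $\F_T$-measurable with values in a compact subset of $(0,1)$. Put
\[
\tilde u(x)=\sup\big\{\E[q\,U(X_T+H^1)+(1-q)\,U(X_T+H^2)]:\ X\text{ tame},\ X_0=x\big\}.
\]
Then $\tilde u\in\mathcal S$, and there are events $G_m$ such that $u_{H_m}\to\tilde u$ pointwise, where $H_m=H^1\one_{G_m}+H^2\one_{G_m^c}$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{bet} with $t=T-1/m$ and $q_m=\E[q|\F_t]$. We have $|\Q(G_m|\F_t)-q_m|\le C/m$. Since $\F_{T-}=\F_T$, martingale convergence gives $\E^\Q[\vartheta\one_{G_m}]\to\E^\Q[q\vartheta]$ for $\vartheta\in L^1(\Q)$. This is \eqref{weak} again, and it implies $\liminf u_{H_m}\ge\tilde u$.

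Enlarge the probability space by a coin that shows $1$ or $2$ with conditional probabilities $q$ and $1-q$, and add it to the filtration at time $T$ only. The wealth processes do not change. The function $\tilde u$ is the value function of the enlarged market for the liability selected by the coin. The duality for tame and permissible wealth processes holds there too (see the Appendix), and so does Lemma \ref{bounds}. Hence $\tilde u\in\mathcal S$.

Let $X$ be optimal at $x$ in the enlarged market and put $\alpha^i=U'(X_T+H^i)$. Then $\alpha^1\le\alpha^2$, the average $\bar\alpha=q\alpha^1+(1-q)\alpha^2$ is in $\D$, and
\begin{equation}\label{dualext}
\tilde u(x)=\E\big[q\big(V(\alpha^1)+\alpha^1(x+H^1)\big)+(1-q)\big(V(\alpha^2)+\alpha^2(x+H^2)\big)\big].
\end{equation}
Put $r_m^1=\E[\alpha^1/\bar\alpha\,|\,\F_t]\in(0,1]$ and $r_m^2=(1-q_mr_m^1)/(1-q_m)\in[1,C]$. Define
\[
\beta_m=\bar\alpha_t\rho_m,\qquad \rho_m=\big(r_m^1+(r_m^2-r_m^1)\bar\zeta_m\big)L_T/L_t .
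\]
Then $\E[\rho_m|\F_t]=1$, so $\beta_m$ is a positive martingale density, and \eqref{betalimit} holds. As in \eqref{threehalves}, $\E[\rho_m^{3/2}|\F_t]\le C$. Moreover,
\[
\beta_m\log^+\beta_m\le C\Lambda_m(1+\rho_m^{5/4}),\qquad \Lambda_m=\bar\alpha_t(1+\log^+\bar\alpha_t).
\]
The variables $\Lambda_m$ are $\F_t$-measurable and uniformly integrable. On $\{\Lambda_m\le k\}$ the right side is bounded in $L^{6/5}$. On $\{\Lambda_m>k\}$ its expectation is uniformly small for large $k$. Thus $\beta_m\log^+\beta_m$ is uniformly integrable. By \eqref{weak}, $\E[V(\beta_m)+\beta_m(x+H_m)]$ converges to \eqref{dualext}, and \eqref{gap} gives $\limsup u_{H_m}(x)\le\tilde u(x)$.
\end{proof}

Where the constraint in \eqref{oplus} starts to bind, the second derivative jumps.

\begin{lemma}\label{kink}
Let $f_1,f_2\in\mathcal S$ be twice differentiable at $x_0$, with $f_1'(x_0)=f_2'(x_0)$ and $-f_i''(x_0)=r_i$, where $r_1<r_2$. Put $g_+=f_1\oplus_{1/2}f_2$, $g_-=f_2\oplus_{1/2}f_1$, and
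\[
s=\tfrac12(f_1+f_2),\qquad w(x)=\max_{p\in\R}\tfrac12\big(f_1(x+\tfrac p2)+f_2(x-\tfrac p2)\big).
\]
Then, near $x_0$,
\[
g_+=s+(w-s)\one_{(x_0,\infty)},\qquad g_-=w-(w-s)\one_{(x_0,\infty)}.
\]
The function $w-s$ and its derivative vanish at $x_0$, and
\[
(w-s)''(x_0)=\kappa:=\frac{(r_2-r_1)^2}{2(r_1+r_2)}>0 .
\]
The maximizer for $g_-$ is zero at $x_0$ and positive just to the left of $x_0$. If $f_1,f_2\in C^3$, then $s,w\in C^3$.
\end{lemma}

\begin{proof}
The maximizer in $w(x)$ has the sign of $f_1'(x)-f_2'(x)$, which near $x_0$ is the sign of $x-x_0$. This gives the formulas for $g_\pm$, the tangency, and the statement on the maximizer. The first order condition shows that $(w')^{-1}$ is the average of $(f_1')^{-1}$ and $(f_2')^{-1}$. Hence $w''(x_0)=-2r_1r_2/(r_1+r_2)$, and $w\in C^3$ when $f_1,f_2\in C^3$.
\end{proof}

\section{Jump-diffusion model: generic liabilities}

Fix any function $\varpi:(0,\infty)\to(0,\infty)$ with $\varpi(0+)=0$, and write
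\[
\Delta_h^3f(x)=f(x+3h)-3f(x+2h)+3f(x+h)-f(x).
\]
We call $H$ \emph{irregular} on a bounded open interval $J$ if all of the following hold.
\begin{enumerate}[(a)]
\item There are $x<x'$ in $J$ with $\PP(X_T^{x,H}>X_T^{x',H})>0$.
\item For every $\delta>0$ there are $x\in J$ and $H'$ with $H\le H'\le H+\delta$ and $Y_0^{x,H'}<Y_0^{x,H}$.
\item For each of the two signs,
\[
\limsup_{h\downarrow0}\ \sup_{x:\,[x,x+3h]\subset J}\ \frac{\pm\Delta^3_hu_H(x)}{h^2\varpi(h)}=+\infty .
\]
\end{enumerate}

\begin{theorem}\label{generic}
Assume (JD) and (H), and suppose that $U$ is not exponential. There is a dense $G_\delta$ set $\mathcal G\subset L^\infty$ such that every $H\in\mathcal G$ is irregular on some bounded open interval. If $U'''/U''$ is not constant on any interval, and in particular if $U$ is real analytic, then every $H\in\mathcal G$ is irregular on every bounded open interval.
\end{theorem}

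\begin{proof}
For $x_1<x_2<x_3$ put $y_i=u_H'(x_i)$, $\xi_i=\xi^{x_i,H}$ and
\[
(c_1,c_2,c_3)=(y_2-y_3,\ y_3-y_1,\ y_1-y_2).
\]
The relation $\sum c_iz_i=0$ says that the three points $(y_i,z_i)$ are collinear. Call $H$ \emph{flat} on an open interval $J$ if, for all such triples in $J$,
\begin{equation}\label{flat}
\sum_ic_iU'(\xi_i)=\sum_ic_iU''(\xi_i)=0\quad\text{a.s.}
\end{equation}

\medskip\noindent\emph{Step 1: flatness restricts $U$.} If $H$ is flat on $J$, there are random variables $F_1,\dots,F_4$ such that, for each $x\in J$, almost surely
\[
U'(\xi^{x,H})=F_1u_H'(x)+F_2,\qquad U''(\xi^{x,H})=F_3u_H'(x)+F_4 .
\]
By Lemma \ref{bounds}, $\E F_1=1$ and $\E F_2=0$. Choose an outcome at which $F_1>0$ and the identities hold for all rational $x\in J$. By continuity, $U''\circ I$ is affine on the interval $F_1u_H'(J)+F_2$. Since $(U''\circ I)'=(U'''/U'')\circ I$, the function $U'''/U''$ is constant on some interval.

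If $J=\R$, letting $x\to\infty$ gives $F_2\ge0$, so $F_2=0$. Then $U''\circ I$ is affine on $(0,\infty)$. It lies between $-by$ and $-ay$, so it is linear and $U$ is exponential. The same conclusion holds if $U$ is analytic and $U'''/U''$ is constant on an interval.

Hence, under the hypotheses of the theorem, every $H$ fails to be flat on some bounded interval with rational endpoints. Under the additional hypothesis, no $H$ is flat on any interval.

\medskip\noindent\emph{Step 2: nearby liabilities with a different curvature.} Suppose that \eqref{flat} fails for a triple in $J$. Let $v_H(y)=\sup_x(u_H(x)-xy)$. We claim that every neighbourhood of $H$ contains an $H'$ with
\begin{equation}\label{notaffine}
\sum_ic_i\big(v_{H'}(y_i)-v_H(y_i)\big)\ne0 .
\end{equation}
Assume instead that the sum vanishes whenever $\|H'-H\|_\infty\le\delta_0$. Fix $B\in\F_T$ and $0<\delta\le\delta_0$, and put $\psi(z)=\one_B(U(z+\delta)-U(z))$. Note that $0\le\psi\le|U|$. Apply Proposition \ref{late} with $H^1=H+\delta\one_B$, $H^2=H$ and a constant $q$. The conjugate of the limit is
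\[
\tilde v_q(y)=\sup_{X\text{ tame}}\big\{\E[U(X_T+H)+q\,\psi(X_T+H)]-X_0y\big\}.
\]
Since $\|H_m-H\|_\infty\le\delta_0$, we obtain
\begin{equation}\label{affine}
\sum_ic_i\big(\tilde v_q(y_i)-v_H(y_i)\big)=0,\qquad 0<q<1.
\end{equation}

We differentiate at $q=0$. A tame maximizing sequence for $u_H(x_i)$ and Lemma \ref{stability} give $\tilde v_q(y_i)\ge v_H(y_i)+q\,\E\psi(\xi_i)$. Conversely, let $X^q$ be optimal for $\tilde v_q(y_i)$ up to an error $q^2$, and put $\xi^q=X_T^q+H$. Then
\[
\tilde v_q(y_i)\le v_H(y_i)+q\,\E\psi(\xi^q)+q^2,\qquad (1-q)\,\E\, U(\xi^q)-X_0^qy_i\ge v_H(y_i)-q^2 .
\]
The second inequality remains true with $u_H(X_0^q)$ in place of $\E\, U(\xi^q)$. As $u_H\in\mathcal S$, this forces $X_0^q\to x_i$ as $q\to0$, and then $\E\, U(\xi^q)\to u_H(x_i)$. By Lemma \ref{stability}, $\E\psi(\xi^q)\to\E\psi(\xi_i)$.

Dividing \eqref{affine} by $q$, we conclude that $\sum c_i\E\psi(\xi_i)=0$. Since $B$ is arbitrary, almost surely
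\[
\sum_ic_i\big(U(\xi_i+\delta)-U(\xi_i)\big)=0
\]
for all rational $\delta\in(0,\delta_0]$, and hence for all $\delta\in[0,\delta_0]$. Differentiating once and twice at $\delta=0$ gives \eqref{flat}. This contradiction proves the claim.

Now $v_H'=-\chi_H$ is locally Lipschitz, and so is $v_{H'}'$. By \eqref{notaffine}, $\chi_{H'}-\chi_H$ is not constant on $[y_3,y_1]$. So there is $y\in(y_3,y_1)$ at which both functions are differentiable with different derivatives. Put
\[
x_0=\chi_H(y)\in J,\qquad H''=H'+\chi_{H'}(y)-\chi_H(y).
\]
Then $u_H$ and $u_{H''}$ are twice differentiable at $x_0$, with equal first derivatives and different second derivatives. Moreover $H''\to H$ as $H'\to H$.

\medskip\noindent\emph{Step 3: density.} Let $\mathcal M_J$ be the set of liabilities satisfying (a). For $k\in\mathbb N$, let $\mathcal R^\pm_{J,k}$ be the set of $H$ such that $\pm\Delta_h^3u_H(x)>kh^2\varpi(h)$ for some $h<1/k$ and some $[x,x+3h]\subset J$. These sets are open, by Lemma \ref{stability} and the continuity of $H\mapsto u_H$. We show that a liability $H$ which is not flat on $J$ lies in the closure of each of them.

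Take $H''$ and $x_0$ from Step 2. Apply Lemma \ref{kink} to $u_H$ and $u_{H''}$, taken in the appropriate order. Up to a quadratic polynomial, $g_\pm(x_0+h)$ equals $\pm\frac\kappa2(h^+)^2+o(h^2)$. Therefore
\[
\Delta^3_hg_\pm(x_0-h)=\pm\tfrac\kappa2h^2+o(h^2),\qquad h\downarrow0.
\]
Fix $h<1/k$ so small that $[x_0-h,x_0+2h]\subset J$ and $\pm\Delta^3_hg_\pm(x_0-h)>kh^2\varpi(h)$. By Proposition \ref{early}(i), the liabilities $H_m$ associated with $g_\pm$ lie in $\mathcal R^\pm_{J,k}$ for large $m$. By Proposition \ref{early}(ii) and Lemma \ref{kink}, those associated with $g_-$ also lie in $\mathcal M_J$. In both cases $\|H_m-H\|_\infty\le\|H''-H\|_\infty$, which is as small as we wish.

\medskip\noindent\emph{Step 4: conclusion.} The boundary of an open set is closed and nowhere dense. Let $\mathcal G$ be the complement of the union of the boundaries of the sets $\mathcal M_J$ and $\mathcal R^\pm_{J,k}$, over all $k$ and all $J$ with rational endpoints. By Baire's theorem it is a dense $G_\delta$. If $H\in\mathcal G$ is not flat on such a $J$, then (a) and (c) hold on $J$ by Step 3.

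Finally, (a) implies (b). Let $B=\{X_T^{x,H}>X_T^{x',H}\}$. By \eqref{envelope},
\[
\frac d{dt}\Big|_{t=0}\int_x^{x'}u_{H+t\one_B}'(z)\,dz=\E\big[\one_B(\alpha^{x',H}-\alpha^{x,H})\big]>0 .
\]
So for every small $t>0$ there is $z\in(x,x')$ with $u'_{H+t\one_B}(z)>u_H'(z)$. By Lemma \ref{bounds} this means $Y_0^{z,H+t\one_B}<Y_0^{z,H}$. Both assertions of the theorem now follow from Step 1.
\end{proof}

\begin{remark}
Take $\varpi(h)=1/\log(e+1/h)$. Then (c) shows that $u_H\notin C^{2,\gamma}(\bar J)$ for every $\gamma>0$, and that $u_H'$ is neither convex nor concave on $J$. The risk aversion of $u_H$ is not monotone on $J$ either. If it were nonincreasing, $u_H'$ would be convex. If it were nondecreasing, we would have $\Delta_h^3u_H\le Ch^3$. The decoupling field at time zero, $x\mapsto Y_0^{x,H}$, is Lipschitz for every $H$ by Lemma \ref{bounds}. For $H\in\mathcal G$ it is in no class $C^{1,\gamma}_{\rm loc}$. For $U(x)=-e^{-x}-e^{-2x}$ and constant coefficients with $\sigma\eta\ne0$, all of this holds on every interval.
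\end{remark}

\section{Jump-diffusion model: attainable value functions}

Lemma \ref{bounds} confines the risk aversion of $u_H$ to $[a,b]$. We now prove the local converse.

\begin{theorem}\label{universal}
Assume (JD) and (H). Let $f$ be of class $C^2$ near $x_0$, with $f''$ of bounded variation (for instance, $f\in C^3$). Suppose that $f'(x_0)>0$ and
\[
a<-\frac{f''(x_0)}{f'(x_0)}<b .
\]
Then there are a neighbourhood $J$ of $x_0$, liabilities $H_j\in L^\infty$ and constants $k_j>0$ such that $k_ju_{H_j}'\to f'$ uniformly on $J$. No such sequence exists if $-f''(x_0)/f'(x_0)\notin[a,b]$.
\end{theorem}

\begin{proof}
The last statement holds because \eqref{ratio} passes to the limit.

Let $\mathcal V$ be the set of finite nonconstant pointwise limits of sequences $u_{H_j}$. Let $\mathcal C$ be the corresponding set for sequences $k_ju_{H_j}$ with $k_j>0$. Both sets are contained in $\mathcal S$. Both are invariant under translations of the argument and closed under finite nonconstant limits.

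\medskip\noindent\emph{Step 1: $\mathcal C$ is closed under $\oplus_q$ and under sums.} The operation $\oplus_q$ is continuous for pointwise convergence in $\mathcal S$. So Proposition \ref{early} shows that $\mathcal V$ is closed under it. As $c\to\infty$ we have $u_0(\cdot+c)\to0$, and hence
\[
u_0(\cdot+c)\oplus_qu_H\to(1-q)u_H .
\]
Thus $ku_H\in\mathcal V$ for all $k\in(0,1]$.

Let $f_i=\lim_jk_j^iu_{H_j^i}$ be in $\mathcal C$, for $i=1,2$, and put $k_j=\max(k_j^1,k_j^2)$. The functions $(k_j^i/k_j)u_{H_j^i}$ are in $\mathcal V$, and $\oplus_q$ is positively homogeneous. It follows that $f_1\oplus_qf_2\in\mathcal C$. Finally, $\frac{f_1}{q}\oplus_q\frac{f_2}{1-q}$ equals $f_1+f_2$ wherever $(1-q)f_1'\le qf_2'$. Letting $q\to1$ gives $f_1+f_2\in\mathcal C$.

\medskip\noindent\emph{Step 2: $U\in\mathcal C$.} For $0<k<1/2$, apply Proposition \ref{late} with
\[
H^1=1/k,\qquad H^2=0,\qquad 1-q=D_k:=\min\big(\max(kL_T,k^2),\tfrac12\big).
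\]
Call the limit $\tilde u_k\in\mathcal V$, and let $y=U'(x)$. Then
\[
U(x+1/k)+U(x)\,\E D_k\le\tilde u_k(x)\le\E\big[D_kV(kyL_T/D_k)\big]+kxy .
\]
The left inequality comes from the zero strategy. The right one follows from $U\le0$, the definition of $V$, and $\E[L_TX_T]=x$ for tame $X$.

As $k\to0$ we have $D_k/k\to L_T$, and both $D_k/k$ and $kL_T/D_k$ are at most $1+L_T$. Also $U(x+1/k)/k\to0$. Dominated convergence now gives $\tilde u_k(x)/k\to V(y)+xy=U(x)$.

\medskip\noindent\emph{Step 3: a superposition of kinks.} By translation and scaling we may assume $x_0=0$ and $f'(0)=1$. Put $r=-f''(0)$. Choose $z_1,z_2$ such that $r_i=\ARA(z_i)$ satisfy $r_1<r<r_2$. The functions $f_i=U(z_i+\cdot)/U'(z_i)$ are in $\mathcal C$, and so are the functions $g_\pm$ of Lemma \ref{kink}. In a neighbourhood of $0$ we have, in the sense of distributions,
\[
g_\pm'''=\pm\kappa\,\delta_0+\text{a bounded function},
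\]
where $\delta_0$ is the Dirac mass.

Let $J=[-\ell,\ell]$ with $\ell$ small. Consider the Banach space of atomless signed measures $\lambda=\lambda^+-\lambda^-$ on $J$, with the total variation norm. Put
\[
\Phi_\lambda=g_+*\lambda^++g_-*\lambda^-+\theta_1(\lambda)f_1+\theta_2(\lambda)f_2 .
\]
This function is $C^2$ on $J$, because $\lambda$ has no atoms. The coefficients are fixed by the conditions $\Phi_\lambda'(0)=1$ and $\Phi_\lambda''(0)=-r$, which form a nonsingular linear system since $r_1\ne r_2$. They are Lipschitz in $\lambda$, uniformly in small $\ell$. Also $\theta_1(0),\theta_2(0)>0$, since $r_1<r<r_2$.

On $J$ we have $d\Phi_\lambda''=\kappa\lambda+K_\lambda(x)\,dx$, where
\[
\|K_0\|_\infty\le C,\qquad\|K_\lambda-K_{\tilde\lambda}\|_\infty\le C\|\lambda-\tilde\lambda\|,
\]
with $C$ independent of $\ell$. If $4C\ell\le\kappa$, the map $\lambda\mapsto\kappa^{-1}(df''-K_\lambda\,dx)$ is a contraction with constant $1/2$. Its fixed point satisfies
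\[
\|\lambda\|\le2\kappa^{-1}\big(|df''|(J)+2C\ell\big).
\]
This tends to zero with $\ell$, because $f''$ is continuous and of bounded variation. So $\theta_1(\lambda),\theta_2(\lambda)>0$ for small $\ell$.

Then $\Phi_\lambda$ is a pointwise limit of finite positive combinations of translates of $g_+,g_-,f_1,f_2$, and it belongs to $\mathcal C$ by Step 1. By construction $\Phi_\lambda'=f'$ on $J$. Choose $k_j$ and $H_j$ with $k_ju_{H_j}\to\Phi_\lambda$. By concavity the derivatives converge uniformly on $J$.
\end{proof}

\begin{remark}
Theorem \ref{universal} is an approximation result. We do not claim that $f$ is attained by a single liability. The restriction to a neighbourhood cannot be removed. For $U(x)=-e^{-ax}-e^{-bx}$, H\"older's inequality shows that $\log|u_H|$ is convex. So to the left of any point $x$, the risk aversion of $u_H$ is at least $u_H'(x)/\int_x^\infty u_H'$. If it is close to $b$ on a long interval, it must also be close to $b$ to the left of that interval.
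\end{remark}

\section{Pure jump model, Brownian model and exponential utility}

We show here that Theorems \ref{generic} and \ref{universal} need both sources of noise in the price, and that the first needs $a<b$. The filtration is still generated by $W$ and $N$, so the markets remain incomplete. For continuous prices, the device of stopping a wealth process at zero is the one used for the variance-optimal measure in \cite{DS}.

\begin{theorem}\label{positive}
Assume (H). Suppose that (PJ) or (BM) holds, or that (JD) holds and $U$ is exponential. Then:
\begin{enumerate}[(i)]
\item $X_T^{x,H}\le X_T^{x',H}$ for all $x<x'$ and $H\in L^\infty$;
\item the comparison principle holds;
\item if $\ARA$ is nonincreasing, then $\log u_H'$ is convex, that is, $u_H$ has nonincreasing risk aversion.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For exponential utility, $X^{x,H}=x+X^{0,H}$. In the other cases put $M=X^{x',H}-X^{x,H}$, and let $\tau$ be the first time at which $M\le0$ or $M_-=0$. We construct a wealth process $\widehat M$ with $\widehat M_0=M_0$ and $0\le\widehat M\le M^+$.

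Under (BM), take $M$ stopped at $\tau$. Under (PJ), write $dM=\phi\,(dN-\lambda\,dt)$ with $\lambda=\nu-\mu/\eta>0$. This is a pathwise integral, since $N$ has finitely many jumps. Put
\[
K_t=\int_0^t\lambda\,\frac{(M_-+\phi)^-}{M_-}\,ds,\qquad\widehat M=Me^{-K}\one_{[0,\tau)} .
\]
A direct computation gives
\[
d\widehat M=e^{-K}\max(\phi,-M_-)\,\one_{[0,\tau]}\one_{\{M_->0\}}\,(dN-\lambda\,dt),
\]
so $\widehat M$ is a wealth process.

The processes $X^{x',H}-\widehat M$ and $X^{x,H}+\widehat M$ start at $x$ and $x'$. They lie between the two optimal wealth processes, so they are permissible. They also have the same sum as the optimal ones. By concavity the sum of their utilities is at least as large, so both are optimal. The optimal terminal wealth is unique by \eqref{gap}, and therefore $M_T=\widehat M_T\ge0$.

(ii) Let $H\le H'$. By \eqref{envelope} and (i), $u_{H+t(H'-H)}(x')-u_{H+t(H'-H)}(x)$ is nonincreasing in $t$. Hence $u_{H'}'\le u_H'$, and Lemma \ref{bounds} applies.

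(iii) Write $\alpha=\alpha^{x,H}$ and $\alpha'=\alpha^{x',H}$. The process $M$ is a $\Q^\alpha$-supermartingale with $M_T\ge0$. So it is nonnegative, and it is a supermartingale under every $\Q^\beta$. Under $\Q^{\alpha'}$ it is also a submartingale, hence a martingale. Since $aM_T\le\log(\alpha/\alpha')\le bM_T$, two applications of Jensen's inequality give
\[
M_t=\E^{\Q^{\alpha'}}[M_T|\F_t]\le\frac1a\log\frac{\alpha_t}{\alpha'_t}\le\frac ba\,\E^{\Q^\alpha}[M_T|\F_t].
\]
So $M$ is a $\Q^\alpha$-martingale as well.

Now take $x_1<x_2<x_3$, with optimizers $\xi_i,\alpha^i$ and $y_i=u_H'(x_i)$. By (i) and the convexity of $\log U'$,
\[
(\xi_3-\xi_2)\log\frac{\alpha^1}{\alpha^2}+(\xi_2-\xi_1)\log\frac{\alpha^3}{\alpha^2}\ge0 .
\]
Insert the bound $\log\frac{\alpha^i}{\alpha^2}\le\log\frac{y_i}{y_2}+\frac{\alpha^iy_2}{\alpha^2y_i}-1$, multiply by $\alpha^2$ and take expectations. The martingale and supermartingale properties just proved give
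\[
(x_3-x_2)\log\frac{y_1}{y_2}+(x_2-x_1)\log\frac{y_3}{y_2}\ge0,
\]
which is the convexity of $\log u_H'$.
\end{proof}

\begin{remark}
Theorems \ref{generic} and \ref{positive} give a dichotomy for the models (JD), (PJ), (BM) and the utilities satisfying (H). The comparison principle holds if and only if the price has a single source of noise or the utility is exponential. The same is true for the monotonicity of optimal wealth. In all other cases both properties fail at a generic liability.
\end{remark}

\section{Appendix}

We prove Proposition \ref{duality}, starting from the following result (\cite{OZ}, Theorems 1.8 and 1.9 of the arXiv version and the proof of the former).

\begin{theorem}[Owen and \v Zitkovi\'c]
Let $S$ be a locally bounded semimartingale and let $H$ be bounded. Let $U\in C^1(\R)$ be strictly increasing and strictly concave, with the Inada conditions and reasonable asymptotic elasticity. Suppose that some equivalent local martingale measure has finite $V$-entropy. Then there is a wealth process $X$, starting at $x$, which is a supermartingale under every local martingale measure of finite $V$-entropy and has the following properties. The variable $\alpha=U'(X_T+H)$ is a multiple of the density of such a measure, and $X$ is a martingale under that measure. Both $\E\, U(X_T+H)$ and $\E[V(\alpha)+\alpha(x+H)]$ equal the supremum of expected utility over the wealth processes that start at $x$ and are bounded below.
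\end{theorem}

\begin{proof}[Proof of Proposition \ref{duality}]
By (H), the theorem applies to $U$ plus a constant. Finite $V$-entropy means $\E[\beta\log^+\beta]<\infty$, and $\Q$ has this property. By \eqref{gap}, the value in the theorem is also the supremum over permissible wealth processes.

We show that it is approached by tame ones. Let $X=x+\pi\cdot R\ge-c$. By bounded convergence we may stop $X$ when it first exceeds a large level $k$, so that $\Delta X\ge-c-k$. The processes $x+(\pi\one_{\{|\pi|\le j\}})\cdot R$ converge to $X$ uniformly in probability. Stop the $j$-th one when it leaves $[-c-1,j]$. The resulting processes are tame and bounded below by $-2c-k-1$, and their terminal values converge to $X_T$ in probability. So the expected utilities converge. Everything up to this point also applies to the enlarged market of Proposition \ref{late}.

Tame strategies are allowed in \eqref{problem}. It remains to show that $X=x+\pi\cdot R$ is permissible whenever $\E\int_0^T\pi^2dt<\infty$ and $\E|U(X_T)|<\infty$. Since $\sup_t|X_t|$ and $L_T$ are in $L^2$, the process $X$ is a $\Q$-martingale. The function $\varphi(z)=\int_z^\infty\sqrt{U'}$ is convex, and by (H) the ratio $\varphi^2/|U|$ lies between two positive constants. Jensen's inequality under $\Q$, the Cauchy--Schwarz inequality and \eqref{moments} give
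\[
|U(X_t)|\le C\,\E\big[|U(X_T)|\,\big|\,\F_t\big].
\]
For $\beta\in\D$ it follows that
\[
\beta_tX_t\ge U(X_t)-V(\beta_t)\ge-\E\big[C|U(X_T)|+V(\beta)\,\big|\,\F_t\big].
\]
Thus $X$ is bounded below by a $\Q^\beta$-martingale, so it is a $\Q^\beta$-supermartingale.

If $\pi$ is optimal, then \eqref{gap} with $\beta=\alpha$ gives $X_T=X_T^{x,H}$. The $\Q^\alpha$-supermartingale $X$ then has constant expectation, and so $X=X^{x,H}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} J.-P. Ansel and C. Stricker, Couverture des actifs contingents et prix maximum, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 30 (1994), 303--315.

\bibitem{BBP} G. Barles, R. Buckdahn and E. Pardoux, Backward stochastic differential equations and integral-partial differential equations, \emph{Stochastics Stochastics Rep.} 60 (1997), 57--83.

\bibitem{Be} D. Becherer, Bounded solutions to backward SDEs with jumps for utility optimization and indifference hedging, \emph{Ann. Appl. Probab.} 16 (2006), 2027--2054.

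\bibitem{De} G. Debreu, Excess demand functions, \emph{J. Math. Econom.} 1 (1974), 15--21.

\bibitem{DS} F. Delbaen and W. Schachermayer, The variance-optimal martingale measure for continuous processes, \emph{Bernoulli} 2 (1996), 81--105.

\bibitem{EM} N. El Karoui and M. Mrad, An exact connection between two solvable SDEs and a nonlinear utility stochastic PDE, \emph{SIAM J. Financial Math.} 4 (2013), 697--736.

\bibitem{FI} A. Fromm and P. Imkeller, Utility maximization via decoupling fields, arXiv:1711.06033.

\bibitem{HHIRZ} U. Horst, Y. Hu, P. Imkeller, A. R\'eveillac and J. Zhang, Forward-backward systems for expected utility maximization, \emph{Stochastic Process. Appl.} 124 (2014), 1813--1848.

\bibitem{HIM} Y. Hu, P. Imkeller and M. M\"uller, Utility maximization in incomplete markets, \emph{Ann. Appl. Probab.} 15 (2005), 1691--1712.

\bibitem{KS} D. Kramkov and M. S\^\i rbu, On the two-times differentiability of the value functions in the problem of optimal investment in incomplete markets, \emph{Ann. Appl. Probab.} 16 (2006), 1352--1384.

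\bibitem{LLP} J. Liu, F. Longstaff and J. Pan, Dynamic asset allocation with event risk, \emph{J. Finance} 58 (2003), 231--259.

\bibitem{MT} M. Mania and R. Tevzadze, On regularity of primal and dual dynamic value functions related to investment problem, arXiv:1604.00525.

\bibitem{M} R. C. Merton, Optimum consumption and portfolio rules in a continuous-time model, \emph{J. Econom. Theory} 3 (1971), 373--413.

\bibitem{Mo} M.-A. Morlais, Utility maximization in a jump market model, \emph{Stochastics} 81 (2009), 1--27.

\bibitem{MSZ} O. Mostovyi, M. S\^\i rbu and T. Zariphopoulou, On the analyticity of the value function in optimal investment and stochastically dominant markets, arXiv:2002.01084.

\bibitem{OZ} M. P. Owen and G. \v Zitkovi\'c, Optimal investment with an unbounded random endowment and utility-based pricing, \emph{Math. Finance} 19 (2009), 129--159; arXiv:0706.0478.

\bibitem{SST} M. Santacroce, P. Siri and B. Trivellato, Forward backward SDEs systems for utility maximization in jump diffusion models, arXiv:2302.08253.

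\bibitem{ST} M. Santacroce and B. Trivellato, Forward backward semimartingale systems for utility maximization, \emph{SIAM J. Control Optim.} 52 (2014), 3517--3537.

\bibitem{Sch} W. Schachermayer, Optimal investment in incomplete markets when wealth may become negative, \emph{Ann. Appl. Probab.} 11 (2001), 694--734.

\end{thebibliography}

\end{document}
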